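# The Value of Predictive and Prognostic Labels in Adaptive Clinical Trials with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian sequential trials that learn a personalized treatment strategy when it may be unknown which covariates are predictive, prognostic or idle. Outcomes are linear with normal noise, and the numbers of treatments and patient subgroups are fixed. The other covariates are weakly correlated mixtures of independent sub-Gaussian variables. Their effects are numerous, independent a priori, and individually small. In this regime we solve the optimal allocation problem to first order. With an arbitrarily small fraction of extra patients, a short pilot followed by fixed-ratio randomization matches the Bayes-optimal sequential policy up to a vanishing additive error. Under a convergence condition on the prior, the optimal trial value tends to a finite-dimensional formula at all but countably many budgets. The formula prices the labels when covariates are independent and about $s$ of $m$ have normally distributed nonzero effects, with $1\ll s\ll m$. Not knowing the predictive covariates multiplies the required sample size by a factor of order $\log(m/s)$, whose constant we determine. Once they are known, not knowing the prognostic covariates costs a bounded factor.

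*Keywords:* adaptive clinical trial design; precision medicine; predictive and prognostic covariates; high-dimensional Bayesian inference; value of information

---

A trial can record thousands of biomarkers per patient. Some are *predictive*: they change how the treatments compare. Some are only *prognostic*: they shift the outcome under all treatments alike. The rest are *idle*.

Alban, Chick and Zoumpoulis (2022) formulate the search for the best treatment strategy as a Bayesian dynamic program in which these labels are given. They replace the intractable optimal policy with one-step heuristics, the $f$EVI family, and prove that several of them eventually learn the best strategy. In their simulations, random allocation with the right labels beat adaptive allocation with badly wrong ones. They leave unknown labels to future work.

This raises three questions:

1. What value can the best sequential trial reach, with or without the labels?
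2. How much of that value requires patient-by-patient adaptation?
3. How many patients does each kind of label save?

We answer them for trials with a few treatments, a few subgroups whose effects may be large, and many further covariates whose effects are individually small. Section 2 gives the assumptions. Under them, our contributions are as follows.

- **Design contribution.** A two-stage randomized design with slightly more patients is asymptotically as valuable as any sequential policy (Theorem 1). This covers known, unknown and partly known labels, and any growth rate of the number of covariates. The main step rebuilds an adaptive trial of order $N$ patients from slightly more precise nonadaptive data and a message of $O(\sqrt N)$ nats.
- **Analytical contribution.** When the prior converges in a suitable sense, the value of the dynamic program has an explicit limit at all but countably many budgets (Theorem 2).
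- **Pragmatic contribution.** For independent covariates with sparse normal effects, we obtain exact first-order sample sizes with and without each kind of label (Theorem 3 and Corollary 1).

Our errors are additive. The results are informative when a trial is too small to learn every covariate effect. They do not compare the rates at which opportunity costs vanish in a model of fixed dimension. We assume a correctly specified prior, and we do not claim that the final posterior can be computed efficiently when labels are unknown.

## 1. Related Literature and Contributions

**Covariates in trial design.** Alban et al. (2022) supply the objective, the linear response and the labels that we use. Azriel et al. (2021) optimize designs for personalized rules in fixed dimension. Bhat et al. (2020) balance prognostic covariates to estimate one average effect more precisely, a gain too small to register on our scale. Sechidis et al. (2018) rank biomarkers as predictive or prognostic from existing data. Bastani and Bayati (2020) bound cumulative regret in sparse contextual bandits.

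**Limits of adaptivity.** Arias-Castro et al. (2013) show that adaptive sensing improves the minimax error of sparse estimation by at most a logarithmic factor. Closest in spirit to Theorem 1, Singhvi et al. (2026) derive exact Bayes regret limits for high-dimensional Gaussian bandits and find that what is learned hardly depends on the policy. We consider terminal rewards and the non-normal priors that uncertain labels produce. For such priors the posterior covariance depends on the outcomes and is not the inverse of a design matrix.

**Exact limits in Bayesian regression.** For one regression with a random design, the potential in Section 4 was predicted by Tanaka (2002) and Guo and Verdú (2005). Proofs were given by Reeves and Pfister (2019) and Barbier et al. (2019, 2020). Aubin et al. (2018) treat vector-valued coefficients. Reeves et al. (2019) and Luneau et al. (2020) treat sparse limits. In these works the design is drawn independently of the outcomes.

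**Proof methods.** We borrow coordinatewise coupling from Marton (1996) and covariance reduction by a weak Gaussian observation from Eldan (2020). The one-observation entropy calculation follows Reeves and Pfister (2019). Our proof of the information formula is a discrete form of the Hamilton–Jacobi method described by Dominguez and Mourrat (2024).

**Summary.** We know of no earlier exact limit for the Bayes-optimal adaptive trial with uncertain labels. The reduction from adaptive to nonadaptive data (Lemma EC.5) is the main new ingredient.

## 2. Mathematical Model of a Sequential Trial with Many Covariates

We consider a sequence of problems indexed by an integer $N\to\infty$. The sample size is $T=\lfloor\tau N\rfloor$, and we call $\tau$ the budget. The number of covariates $m$, their correlations and their prior may depend on $N$. The other primitives are fixed. We write $|\cdot|$ for Euclidean and Frobenius norms, and $Z$ for standard normal arrays.

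### 2.1. Information and decisions

Patients arrive independently. Patient $t$ belongs to a subgroup $v_t$, drawn from a finite set with probabilities $p_v>0$, and has covariates $X_t\in\mathbb R^m$. The trial manager assigns a treatment $W_t\in\{1,\dots,n\}$. We call $c_t=(v_t,W_t)$ the patient's *cell*, and let $J$ be the number of cells. The outcome is

$$Y_t=b_{c_t}+\sum_{l=1}^m X_{t,l}\,\mu_{l,c_t}+\sigma Z_t ,$$

with independent noise and known $\sigma>0$. The cell means $b\in\mathbb R^J$ and the matrix $\mu$, with rows $\mu_l\in\mathbb R^J$, are unknown.

Before the trial, the manager sees a signal $S_l$ about each covariate. An allocation policy chooses $W_t$, possibly at random. It may use $S=(S_l)$, the subgroups and covariates seen so far, earlier treatments, and the outcomes of patients $1,\dots,t-1-\Delta$. We assume that the delay satisfies $\Delta=o(N)$.

### 2.2. Trial value

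When all outcomes are in, the manager selects the treatment strategy $f(v,x)$ with the largest posterior mean outcome. The *trial value* is the expected outcome of a future patient treated by $f$. That patient's subgroup has probabilities $\tilde p_v$, and the covariates are distributed as in the trial.

Let $V_N^*(T)$ be the supremum of the trial value over all policies with no delay. It bounds the value of every policy at every delay, including $f$EVI and Thompson sampling.

### 2.3. Labelings

With one subgroup, $\mu_{l,w}$ is the sum of covariate $l$'s prognostic coefficient and its predictive coefficient for treatment $w$. A label $\xi_l$ records which of these coefficients are nonzero. Labels are known if $S_l=\xi_l$ and unknown if $S_l$ is constant. A fallible expert opinion is an intermediate case. The possible labelings need not be nested.

### 2.4. Distribution of covariates and prior

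**Assumption 1 (Covariates).** $X=A\zeta$, independently of the subgroup. The known $m\times m$ matrix $A$ is invertible and has rows of unit length. The entries of $\zeta$ are independent with a fixed law $F$ of mean zero and variance one. For some $\kappa$ and all $\lambda$, $\int e^{\lambda x}dF\le e^{\kappa\lambda^2/2}$.

This includes correlated normal covariates and standardized independent binary markers. Let $\rho=AA^\top$ be the correlation matrix.

**Assumption 2 (Many small effects).** The pairs $(\mu_l,S_l)$ and the vector $b$ are mutually independent, with $\mathbb E|b|^4<\infty$ and $\mathbb E\mu_l=0$. Writing $a_l=\mathbb E|\mu_l|^2$, there is a constant $K$ such that

$$\sum_l a_l\le K,\qquad \sum_l\mathbb E|\mu_l|^4+\sum_{l,l'}\rho_{ll'}^2\,a_la_{l'}\longrightarrow0 .$$

If the eigenvalues of $\rho$ stay bounded, the double sum vanishes whenever the sum of fourth moments does. We write $\Gamma_N=\sum_l\mathbb E\mu_l\mu_l^\top$.

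## 3. The Optimal Policy and Two-Stage Randomization

A *two-stage design* randomizes equally until the outcomes of the first $\lceil\sqrt N\rceil$ patients are available. It then fixes treatment probabilities for each subgroup and uses them for all remaining patients, without looking at $X_t$. Let $V_N^{\rm two}(T)$ be the best value of such a design.

**Theorem 1.** *Under Assumptions 1 and 2, for all $\tau>0$ and $\epsilon>0$,*

$$\limsup_{N\to\infty}\Big[V_N^*(\lfloor\tau N\rfloor)-V_N^{\rm two}(\lfloor(\tau+\epsilon)N\rfloor)\Big]\le0 .$$

*This remains true if $b$ is revealed to the sequential policy at the outset.*

By selecting patients for an arm, a policy can shift their covariates only by a bounded amount, in a sense made precise in Lemma EC.4. Such a shift is useful only along a direction of large posterior variance. A small amount of ordinary data removes all such directions. What remains important is the number of patients in each cell. The best numbers depend on $b$, which the pilot estimates. The proof is in Appendix EC.2.

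## 4. Theoretical Limit of the Optimal Trial Value

Let $\Theta=A^\top\mu$. For a positive definite $J\times J$ matrix $R$, a *direct observation* of precision $R$ is

$$\Theta(NR)^{1/2}+Z .$$

Let $\hat\Theta$ be the posterior mean given $S$ and this observation. Define $\mathcal E_N(R)=\mathbb E(\Theta-\hat\Theta)^\top(\Theta-\hat\Theta)$. When $A=I$, this is a sum of $J$-dimensional estimation errors, one per covariate.

**Assumption 3 (Convergent prior).** $\Gamma_N\to\Gamma$, and $\mathcal E_N(R)\to\mathcal E(R)$ for every positive definite $R$, where $\mathcal E$ is continuous.

The allocations with budget $\tau$ form the set

$$\mathcal A(\tau)=\Big\{\alpha\in(0,\infty)^J:\ \sum_w\alpha_{v,w}=\tau p_v\text{ for all }v\Big\}.$$

Put $\psi(R)=\frac12\int_0^1\operatorname{tr}\big(R\,\mathcal E(uR)\big)du$. For $\alpha\in(0,\infty)^J$, let $r(\alpha)$ be any global minimizer on $(0,\infty)^J$ of

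$$P_\alpha(r)=\psi(\operatorname{diag}r)+\tfrac12\sum_c\big(\sigma^2r_c-\alpha_c\log r_c\big). \tag{1}$$

A minimizer exists, and it satisfies

$$r_c=\frac{\alpha_c}{\sigma^2+\mathcal E_{cc}(\operatorname{diag}r)} . \tag{2}$$

Thus covariate effects that have not been learned act as extra noise. Finally, define

$$Q(\alpha)=\Gamma-\mathcal E(\operatorname{diag}r(\alpha)),\qquad g(b,Q)=\sum_v\tilde p_v\,\mathbb E_Z\max_w\big(b+Q^{1/2}Z\big)_{v,w},$$

$$\bar V(\tau)=\mathbb E\sup_{\alpha\in\mathcal A(\tau)}g\big(b,Q(\alpha)\big). \tag{3}$$

**Theorem 2.** *Under Assumptions 1–3, $\bar V$ is nondecreasing. At each of its continuity points $\tau>0$,*

$$\lim_{N\to\infty}V_N^*(\lfloor\tau N\rfloor)=\lim_{N\to\infty}V_N^{\rm two}(\lfloor\tau N\rfloor)=\bar V(\tau).$$

The optimal value under any delay $\Delta=o(N)$ lies between these two values, so it has the same limit. The proof is in Appendix EC.3.

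**Example 1 (Proportionally many covariates).** Take $A=I$, $N=m$ and $\mu_l=\beta_l/\sqrt m$. Let the $(\beta_l,S_l)$ be independent copies of a fixed pair $(\beta,S_1)$ with $\mathbb E\beta=0$ and $\mathbb E|\beta|^4<\infty$. Assumptions 2 and 3 hold with

$$\mathcal E(R)=\mathbb E\operatorname{Cov}\big(\beta\mid S_1,\ R^{1/2}\beta+Z\big).$$

Evaluating (3) with and without the label in $S_1$ gives the limiting value of knowing the labels.

## 5. The Value of Predictive and Prognostic Labels

We now consider the following *sparse model*. Assumption 1 holds with $A=I$, and $b$ is as in Assumption 2. Each covariate is independently active with probability $s/m$, where $s\to\infty$ and $m/s\to\infty$. An idle covariate has $\mu_l=0$. An active covariate receives label $\xi$ with probability $q_\xi$, from a fixed finite set. Its effect is $\mu_l=\beta/\sqrt s$, where $\beta\mid\xi\sim\mathcal N(0,\Lambda_\xi)$.

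A label is *purely prognostic* if under it $\beta_{v,w}$ almost surely does not depend on $w$. Otherwise it is *predictive*. The manager is told which covariates carry each label in a set $\mathcal K$, and is told nothing further.

**Theorem 3.** *The sparse model satisfies Assumptions 2 and 3, with $\Gamma=\sum_\xi q_\xi\Lambda_\xi$, on each of two scales.*

*(i) For $N=s$,*
$$\mathcal E(R)=\sum_{\xi\in\mathcal K}q_\xi\Lambda_\xi(I+R\Lambda_\xi)^{-1}+\sum_{\xi\notin\mathcal K}q_\xi\Lambda_\xi .$$

*(ii) For $N=\lceil2s\log(m/s)\rceil$,*
$$\mathcal E(R)=\mathbb E\big[\beta\beta^\top\,\mathbf 1\{\xi\notin\mathcal K,\ \beta^\top R\beta<1\}\big].$$

Learning therefore has two phases. Labeled effects are estimated when $T$ is of order $s$. Unlabeled effects are found only when $T$ is of order $s\log(m/s)$.

Let $\bar V_0=\mathbb Eg(b,0)$ be the value of treating by subgroup alone with $b$ known. Let $\bar V_\infty=\mathbb Eg(b,\Gamma)$ be the limiting value of perfect information. Let $\sigma_0^2$ be the largest diagonal entry of $\sum q_\xi\Lambda_\xi$, summed over purely prognostic labels. Write $T(x)$ for the least $T$ at which the optimal trial value is at least $x$.

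**Corollary 1.** *In the sparse model, parts (a) and (b) hold for all but countably many $x\in(\bar V_0,\bar V_\infty)$. In each, the limit equals $\inf\{\tau:\bar V(\tau)\ge x\}$ on the corresponding scale, and is positive and finite.*

*(a) If $\mathcal K$ contains every predictive label, then $T(x)/s$ converges. The limit when only predictive labels are known is at most $1+\sigma_0^2/\sigma^2$ times the limit when all labels are known.*

*(b) If $\mathcal K$ contains no predictive label, then $T(x)/(2s\log(m/s))$ converges.*

*(c) Suppose $T/s\to\infty$ and $T/(s\log(m/s))\to0$. If all predictive labels are known, the value of equal randomization tends to $\bar V_\infty$. If none is known, the optimal sequential value has limit superior at most $\bar V_0$.*

Part (c) gives a setting in which labels provably matter more than allocation, as the experiments of Alban et al. (2022) suggested. The proofs are in Appendix EC.4.

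**Example 2 (Two treatments).** Take one subgroup, $b=0$, $\sigma=1$ and $\beta=(\gamma,-\gamma)$, with $\gamma$ standard normal. Put $z=r_1+r_2$. Equation (2) becomes $\tau=z(1+e(z))$, and $\bar V/\bar V_\infty=\sqrt{1-e(z)}$. With known labels, $e(z)=1/(1+z)$. With unknown labels, $e(z)=\mathbb P(\chi^2_3<1/z)$. In both cases $z(1+e(z))$ is strictly increasing. To first order, reaching 90% of the value of perfect information takes about $5.07\,s$ patients with the labels and $2.47\,s\log(m/s)$ without them.

## 6. Discussion

When covariate effects are many and small, the design problem reduces to choosing $J$ allocation fractions after a pilot. Knowledge of the labels enters the limit only through $\mathcal E$, so one formula evaluates full, partial and noisy expert knowledge.

The results also indicate where to look for first-order gains from finer adaptation. Our assumptions exclude a growing number of treatments or subgroups, strong common factors among the covariates, and priors that tie many effects together. Rates of convergence and efficient computation of the final strategy also remain open here.

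# E-Companion

Appendix EC.1 studies nonadaptive reference experiments. Appendices EC.2 and EC.3 prove Theorems 1 and 2. Appendix EC.4 proves the results of Section 5.

Assumptions 1 and 2 hold throughout. Constants $C$ do not depend on $N$, the policy, or the auxiliary parameters $h,\delta,\eta$. Terms $o(1)$ vanish as $N\to\infty$ with those parameters fixed. They are uniform over policies, and over counts $k$ and precisions $R$ with $k/N$ and $R$ in bounded sets.

## EC.1. Bayesian Inference in Reference Experiments

### EC.1.1. Preliminaries

**Moments.** Write $\Theta_i$ for a row of $\Theta$ and $\Theta^c$ for a column. The mean outcome in cell $c$ is $b_c+\zeta^\top\Theta^c$. We have

$$\mathbb E|\Theta|^2\le K,\quad \mathbb E|\Theta|^4\le C,\quad \sum_i\mathbb E|\Theta_i|^4\to0,\quad \mathbb E|\Theta^\top\Theta-\Gamma_N|^2\to0. \tag{EC.1}$$

The first claim holds because $A$ has unit rows. For the next two, recall that independent centered vectors satisfy

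$$\mathbb E\Big|\sum x_l\Big|^4\le3\Big(\sum\mathbb E|x_l|^2\Big)^2+\sum\mathbb E|x_l|^4 .$$

Apply this to $\Theta$ and to each $\Theta_i=\sum_lA_{li}\mu_l$, and use

$$\sum_i\Big(\sum_lA_{li}^2a_l\Big)^2\le|A^\top\operatorname{diag}(a)A|^2=\sum_{l,l'}\rho_{ll'}^2a_la_{l'} .$$

For the last claim, $\Theta^\top\Theta=\sum\rho_{ll'}\mu_l\mu_{l'}^\top$ has mean $\Gamma_N$. Each entry has variance at most $\sum\mathbb E|\mu_l|^4+2\sum\rho_{ll'}^2a_la_{l'}$.

**Payoffs.** Let $\Pi(f;b,\Theta)$ be the mean outcome of a future patient under strategy $f$. It is linear in $(b,\Theta)$, and $|\Pi|\le|b|+|\Theta|$. Hence $G(b,\Theta)=\max_f\Pi(f;b,\Theta)$ is convex and 1-Lipschitz in each argument. A strategy that is optimal for $(b',\Theta')$ loses at most $2|b-b'|+2|\Theta-\Theta'|$ under $(b,\Theta)$.

The function $g$ is 1-Lipschitz in $b$ and satisfies $|g(b,Q)-g(b,Q')|\le C|Q-Q'|^{1/2}$. By Jensen's inequality it is nondecreasing in $Q$ in the positive semidefinite order.

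Let $\hat\Theta$ be any conditional expectation of $\Theta$. Smooth the maximum over treatments at scale $\eta$, and replace the entries of $\zeta$ by normal variables one at a time. The error is at most $C\eta+C\eta^{-2}\sum_i|\hat\Theta_i|^3$. Optimizing $\eta$ and using (EC.1) gives

$$\mathbb E\sup_b\big|G(b,\hat\Theta)-g(b,\hat\Theta^\top\hat\Theta)\big|\le C\Big(\sum_i\mathbb E|\Theta_i|^3\Big)^{1/3}\to0. \tag{EC.2}$$

**Direct observations.** Independent direct observations of precisions $R$ and $R'$ are equivalent, by sufficiency, to one of precision $R+R'$. For $H\succeq0$, we realize precision $uH$ by observing, up to time $u$, the path

$$y_u=\sqrt N\,u\,\Theta H^{1/2}+B_u .$$

Here $B$ is a matrix Brownian motion, independent of $\Theta$ and of a given $\sigma$-field $\mathcal G$. Let $\hat\Theta_u$ and $\Sigma_u$ be the posterior mean and the covariance matrix of all entries of $\Theta$, given $\mathcal G$ and the path. Put $U_u=\Theta-\hat\Theta_u$.

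We use two classical identities (Duncan 1970; Liptser and Shiryaev 2001, Chapters 7–8; Venkat and Weissman 2012). First, the log-likelihood ratio of the path on $[0,\delta]$, given $(\Theta,\mathcal G)$ against given $\mathcal G$, equals

$$\frac N2\int_0^\delta|U_uH^{1/2}|^2du+\sqrt N\int_0^\delta\langle U_uH^{1/2},dB_u\rangle . \tag{EC.3}$$

Second, for $H=I$,

$$N\int_0^\delta\mathbb E|\Sigma_u|^2du=\mathbb E|U_0|^2-\mathbb E|U_\delta|^2\le K. \tag{EC.4}$$

We also use the standard bound $I(x;x+Z\mid\mathcal G)\le\frac12\mathbb E|x-x_0|^2$. It holds for any $\mathcal G$-measurable $x_0$ when $Z$ is independent of $(x,\mathcal G)$.

**Lemma EC.1.** *Let $\mathcal M$ be any random element, with $B$ independent of $(\Theta,\mathcal G,\mathcal M)$. Take $H=I$, and let $\hat\Theta^{\mathcal M}_u$ be the posterior mean when $\mathcal M$ is also observed. Then*

$$\int_0^h\mathbb E|\hat\Theta_u^{\mathcal M}-\hat\Theta_u|^2du\le\frac2N\,I(\Theta;\mathcal M\mid\mathcal G).$$

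*Proof.* By orthogonality, the integrand is the difference of the two mean squared errors. By (EC.3), the integral is therefore $2/N$ times

$$I(\Theta;y\mid\mathcal G)-I(\Theta;y\mid\mathcal G,\mathcal M)=I(\Theta;\mathcal M\mid\mathcal G)-I(\Theta;\mathcal M\mid\mathcal G,y),$$

where $y$ is the path on $[0,h]$. Drop the last term. $\square$

### EC.1.2. Concentration

Fix $h\in(0,1/2]$ and set $\varsigma^2=(1-h)\sigma^2$. For counts $k=(k_c)$ and $R\succeq0$, the *reference experiment* $\mathcal D(k,R)$ reveals:

- $b$ and $S$;
- for each cell $c$, $k_c$ independent patients $(\zeta^\circ,Y^\circ)$ with $Y^\circ=\zeta^{\circ\top}\Theta^c+\varsigma Z$;
- a direct observation of precision $R$.

Let $\hat\Theta$, $U$ and $\Sigma$ be its posterior mean, error and posterior covariance. Put

$$\mathcal E_N(k,R)=\mathbb E\,U^\top U,\qquad Q_N(k,R)=\Gamma_N-\mathcal E_N(k,R).$$

The matrix $\mathcal E_N$ is nonincreasing in $k$ and $R$.

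Let $N\iota(k,R)$ be the log-likelihood ratio of the outcomes and the direct observation, given $(\Theta,S,\text{covariates})$ against given $(S,\text{covariates})$. Put $i_N=\mathbb E\iota$. By (EC.3), the derivative of $i_N(k,\cdot)$ in a direction $H\succeq0$ is $\frac12\operatorname{tr}(H\mathcal E_N)$. Thus $i_N$ is nondecreasing and concave along such directions.

**Lemma EC.2.** $\operatorname{Var}\iota(k,R)=o(1)$.

*Proof.* We start with a general bound. Suppose $Y=d(\vartheta)+Z+Z'$, where $\vartheta,Z,Z'$ are independent and $Z'$ has any law. Let $j=\log[p(Y\mid\vartheta)/p(Y)]$. Let $D=|d(\vartheta)-d(\vartheta')|$, where $\vartheta'$ is an independent copy of $\vartheta$.

By convexity and data processing, the mean $\varphi$-divergence of $p(\cdot\mid\vartheta)$ from $p$ is at most the mean $\varphi$-divergence between unit normals a distance $D$ apart. The convex functions $\varphi(x)=x\log x$ and $\varphi(x)=x(\log x)_+^2$ give

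$$\mathbb Ej\le\mathbb ED^2/2,\qquad \mathbb Ej_+^2\le\mathbb E[D^2+D^4/4].$$

Also $\mathbb Ee^{-j}=1$ and $j_-^2\le2(e^{-j}-1+j)$. Hence

$$\mathbb Ej^2\le\mathbb E[2D^2+D^4/4]. \tag{EC.5}$$

Now split the direct observation into $N$ independent pieces of precision $R/N$. Then $N\iota$ is a function of independent blocks: each patient's covariates and noise, each piece's noise, and each pair $(\mu_l,S_l)$. The Efron–Stein inequality bounds its variance by a sum over blocks. Each term is the mean squared difference between $N\iota$ and any function that omits the block.

For a patient or a piece, compare with the experiment that omits it. Conditional on the other data, the difference has the form $j$ with $\vartheta=\Theta$. By (EC.1) and (EC.5), it contributes at most $C$. There are at most $CN$ such blocks.

For the block $(\mu_l,S_l)$, compare with the experiment in which $\mu_l$ is revealed beforehand. The rows are independent given $S$, and $\mu_l$ only translates the observations. So the log-likelihood ratio of that experiment does not depend on the block. The difference has the form $j$ with $\vartheta=\mu_l$, conditional on $S$ and the covariates. Here $\mathbb ED^2\le CNa_l$ and $\mathbb ED^4\le CN^2\mathbb E|\mu_l|^4$, because $A$ has unit rows and $\mathbb EX_l^4\le C$.

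Altogether, $\operatorname{Var}\iota\le C/N+C\sum_l\mathbb E|\mu_l|^4\to0$. $\square$

Define

$$\operatorname{err}(k,R)=\mathbb E|U^\top U-\mathcal E_N|+\mathbb E|\Sigma|+\mathbb E|\hat\Theta^\top\hat\Theta-Q_N|,$$

$$\omega_\delta(k,R)=\operatorname{tr}\big[\mathcal E_N(k,R)-\mathcal E_N(k,R+\delta I)\big].$$

**Lemma EC.3.** *For fixed $\delta\in(0,1]$, $\operatorname{err}(k,R)\le C\sqrt{\omega_\delta(k,R)}+o(1)$. Moreover, if $\hat\Theta_u$ is the posterior mean in $\mathcal D(k,uI)$, then*

$$\int_0^{3h}\mathbb E\big|G(b,\hat\Theta_u)-g(b,Q_N(k,uI))\big|\,du=o(1). \tag{EC.6}$$

*Proof.* Add a path with $0\preceq H\preceq I$ to $\mathcal D(k,R)$. Expression (EC.3), divided by $N$, is a difference of two variables covered by Lemma EC.2. Its stochastic integral has variance at most $K/N$. Hence $\delta^{-1}\int_0^\delta|U_uH^{1/2}|^2du$ is within $o(1)$ of its mean in $L^1$.

For $u\le\delta$, orthogonality gives $\mathbb E|U_u-U_0|^2\le\omega_\delta$. So this average is within $2\sqrt{K\omega_\delta}$ of $\operatorname{tr}(HU^\top U)$ in $L^1$. Finitely many choices of $H$ determine a symmetric matrix, which bounds the first term of $\operatorname{err}$.

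Next take $H=I$. By (EC.4), some $u\le\delta$ has $\mathbb E|\Sigma_u|^2\le K/(N\delta)$. The law of total covariance gives

$$\mathbb E|\Sigma|\le\mathbb E|\Sigma_u|+\mathbb E|\hat\Theta_u-\hat\Theta_0|^2\le o(1)+\omega_\delta .$$

This bounds the second term, since $\omega_\delta\le K$.

Each entry of $\hat\Theta^\top U$ has mean absolute value at most $\mathbb E[|\hat\Theta||\Sigma|^{1/2}]\le(K\,\mathbb E|\Sigma|)^{1/2}$. Expanding $\Theta^\top\Theta=(\hat\Theta+U)^\top(\hat\Theta+U)$ and using (EC.1) bounds the third term.

Finally, monotonicity gives $\int_0^{3h}\omega_\delta(k,uI)\,du\le K\delta$. Letting $N\to\infty$ and then $\delta\to0$ shows that $\int_0^{3h}\operatorname{err}(k,uI)\,du\to0$. Together with (EC.2), this proves (EC.6). $\square$

## EC.2. Proof of Theorem 1

### EC.2.1. Rebuilding an adaptive trial from nonadaptive data

**Lemma EC.4.** *Let $\nu$ be a probability law with density at most $1/q$ relative to $F^{\otimes m}$. There is a coupling of $\zeta\sim\nu$ and $\zeta^\circ\sim F^{\otimes m}$ such that*

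$$\big|\mathbb E(\zeta-\zeta^\circ)(\zeta-\zeta^\circ)^\top\big|\le C/q ,$$

*where $C$ depends only on $F$.*

*Proof.* Let $f_i$ be the density, relative to $F$, of $\zeta_i$ given the earlier coordinates of $\zeta$. Put $K_i=\int f_i\log f_i\,dF$. The chain rule gives $\sum_i\mathbb EK_i\le\log(1/q)$.

Draw the pairs $(\zeta_i,\zeta_i^\circ)$ in order, each from a maximal coupling of $f_iF$ and $F$. The two vectors then have the required laws. Write $\zeta_i-\zeta_i^\circ=d_i+e_i$, where $d_i$ is the conditional mean given the earlier pairs. The $e_i$ are martingale differences, so

$$\mathbb E(\zeta-\zeta^\circ)(\zeta-\zeta^\circ)^\top\preceq2\,\mathbb E\,dd^\top+2\operatorname{diag}(\mathbb Ee_i^2).$$

The entropy inequality gives $\lambda d_i\le K_i+\kappa\lambda^2/2$ for every $\lambda$. Hence $d_i^2\le2\kappa K_i$ and $|\mathbb E\,dd^\top|\le\mathbb E|d|^2\le2\kappa\log(1/q)$.

Maximal coupling gives $\mathbb Ee_i^2\le2\,\mathbb E\int x^2|f_i-1|\,dF$. Factor $|f_i-1|=|\sqrt{f_i}-1|(\sqrt{f_i}+1)$ and use $\int(\sqrt{f_i}-1)^2dF\le K_i$. By Cauchy–Schwarz,

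$$(\mathbb Ee_i^2)^2\le8\,\mathbb EK_i\,\big(\mathbb E\zeta_i^4+\mathbb E(\zeta_i^\circ)^4\big)\le\frac Cq\,\mathbb EK_i .$$

Sum over $i$. The result follows because $\log(1/q)\le1/q$ and the Frobenius norm is monotone on positive semidefinite matrices. $\square$

**Lemma EC.5.** *Consider any policy with at most $CN$ patients, no delay, and knowledge of $b$. Stop it just before some cell $c$ would receive more than $k_c$ patients. The stopped trial can be constructed as a function of $\mathcal D(k,0)$ and a message $\mathcal M$, without using the direct observations, so that*

$$I\big(\Theta;\mathcal M\mid\mathcal D(k,hI)\big)\le Ch^{-3/2}\sqrt N .$$

*Proof.* Given the history before patient $t$, the policy and the arrival law determine the joint law of $(c_t,\zeta_t)$. Let $q_c$ be the probability of cell $c$, and let $\nu_c$ be the law of $\zeta_t$ given that cell. Since $\sum_cq_c\nu_c=F^{\otimes m}$, the density of $\nu_c$ is at most $1/q_c$.

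Generate patient $t$ as follows.

1. Draw $c_t=c$ with probability $q_c$. Stop if that cell's reference patients are used up.
2. Take the next unused reference patient $(\zeta_t^\circ,Y_t^\circ)$ in cell $c$.
3. Draw $\zeta_t$ given $\zeta_t^\circ$ from the coupling of Lemma EC.4 for $\nu_c$.
4. With fresh noise $Z'_t$, put
$$M_t=(\zeta_t-\zeta_t^\circ)^\top\Theta^c+\sqrt h\,\sigma Z_t',\qquad Y_t=b_c+Y_t^\circ+M_t .$$

Then $Y_t=b_c+\zeta_t^\top\Theta^c$ plus independent normal noise of variance $\sigma^2$. So the construction has the law of the stopped trial, jointly with the parameters. Let $\mathcal M$ consist of the $M_t$ and the independent random seeds used in steps 1 and 3.

Let $\mathcal F_{t-1}$ contain $b$, $S$ and everything used for the first $t-1$ patients. By (EC.4), there is $u_t\le h$ with the following property. Given $\mathcal F_{t-1}$ and the direct observation path up to $u_t$, the posterior covariance $\Sigma_{(t)}$ satisfies $\mathbb E|\Sigma_{(t)}|\le\sqrt{K/(Nh)}$. Let $\hat\Theta_{(t)}$ be the corresponding posterior mean.

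The variables $c_t$, $\zeta_t$, $\zeta_t^\circ$ and $\hat\Theta_{(t)}$ are functions of $\mathcal D(k,hI)$, the seeds and $M_1,\dots,M_{t-1}$. The chain rule and the Gaussian information bound give

$$I\big(\Theta;\mathcal M\mid\mathcal D(k,hI)\big)\le\frac1{2h\sigma^2}\sum_t\mathbb E\Big[\big((\zeta_t-\zeta_t^\circ)^\top(\Theta-\hat\Theta_{(t)})^{c_t}\big)^2\Big],$$

where terms after stopping are zero.

Given $\mathcal F_{t-1}$, the triple $(c_t,\zeta_t,\zeta_t^\circ)$ is independent of $\Theta$ and the path. Apply Cauchy–Schwarz for the Frobenius inner product, and then Lemma EC.4. The $t$th expectation is at most

$$\mathbb E\Big[\sum_{c:\,q_c>0}q_c\,\frac C{q_c}\,|\Sigma_{(t)}|\Big]\le\frac C{\sqrt{Nh}} .$$

Summing over at most $CN$ patients completes the proof. $\square$

### EC.2.2. Matching bounds on the trial value

For a finite set $\mathcal A'$ of allocations, define

$$\Phi_N(\mathcal A',h)=\mathbb E\max_{\alpha\in\mathcal A'}g\big(b,Q_N(\lceil\alpha N\rceil,2hI)\big).$$

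**Proposition EC.1.** *For $\tau<\tau'$ there is a finite $\mathcal A'\subset\mathcal A(\tau')$ such that, for every $h$,*

$$V_N^*(\lfloor\tau N\rfloor)\le\Phi_N(\mathcal A',h)+o(1).$$

*The bound also holds for policies that know $b$.*

*Proof.* The compact set $\{x\ge0:\sum_wx_{v,w}\le p_v(\tau+\tau')/2\text{ for all }v\}$ is covered by the open sets $\{x<\alpha\}$ with $\alpha\in\mathcal A(\tau')$. Let $\mathcal A'$ index a finite subcover.

Subgroup counts obey the law of large numbers. So with probability tending to one, the final cell counts are at most $\lceil\alpha N\rceil$ for some $\alpha\in\mathcal A'$. Let $E_\alpha$ be the event that $\alpha$ is the first such element. Payoffs are bounded in $L^2$, so the remaining event contributes $o(1)$.

Fix $\alpha$ and apply Lemma EC.5 with $k=\lceil\alpha N\rceil$. The event $E_\alpha$, and on it the selected strategy $f$, are determined by $\mathcal D(k,0)$ and $\mathcal M$. Conditioning on $\mathcal D(k,uI)$ and $\mathcal M$ gives

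$$\mathbb E[\mathbf 1_{E_\alpha}\Pi(f;b,\Theta)]\le\mathbb E[\mathbf 1_{E_\alpha}G(b,\hat\Theta_u^{\mathcal M})].$$

Average over $u\in[h,2h]$. Lemma EC.1, with $\mathcal G=\mathcal D(k,hI)$, lets us replace $\hat\Theta_u^{\mathcal M}$ by $\hat\Theta_u$ at cost $o(1)$. By (EC.6) and monotonicity, the result is at most

$$\mathbb E[\mathbf 1_{E_\alpha}\,g(b,Q_N(k,2hI))]+o(1).$$

The pair $(\mathbf 1_{E_\alpha},b)$ has the same law as in the original trial. Sum over $\alpha$. $\square$

**Proposition EC.2.** *Let $\tau'<\tau$ and let $\mathcal A'\subset\mathcal A(\tau')$ be finite. There is $C'$, independent of $h$, such that*

$$V_N^{\rm two}(\lfloor\tau N\rfloor)\ge\Phi_N(\mathcal A',h)-C'h^{1/6}-o(1).$$

*Proof. The design.* The pilot's cell averages $\hat b$ converge to $b$ in probability. Let $[\cdot]$ denote rounding to a lattice of mesh $h$, shifted so that $b$ almost surely avoids the rounding boundaries. Then $\mathbb P([\hat b]=[b])\to1$.

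Choose $\alpha=\alpha([\hat b])\in\mathcal A'$ to maximize $g([\hat b],Q_N(\lceil\alpha N\rceil,2hI))$. Give treatment $w$ in subgroup $v$ with probability $\alpha_{v,w}/(\tau'p_v)$. For some $\gamma>0$ independent of $h$, every cell receives at least $\lceil\alpha_cN\rceil+\gamma N$ second-stage patients, with probability tending to one.

Assignments ignore $X_t$. We may therefore read the second-stage patients from one infinite list per cell, independent given $(b,\Theta)$. Failure of either high-probability event costs $o(1)$.

*Replacing the reference experiment by extra patients.* Fix $\alpha$ and put $k=\lceil\alpha N\rceil$. By (EC.6), choose $u\in[2h,3h]$ at which the integrand there is $o(1)$.

Let $\mathcal G_0$ contain $S$ and the first $k_c$ patients of each list. Write their outcomes as $b_c+Y^\circ+\sqrt h\,\sigma Z'$. Let $\mathcal M$ consist of $b$, these $Y^\circ$, and a direct observation of precision $uI$. Then $\mathbb E[\Theta\mid\mathcal G_0,\mathcal M]=\hat\Theta_u$, the posterior mean in $\mathcal D(k,uI)$.

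Given the actual outcome and $b$, each $Y^\circ$ amounts to an independent observation of $\zeta^\top\Theta^c$ with variance $\varsigma^2/h$. Hence $I(\Theta;\mathcal M\mid\mathcal G_0,b)\le ChN$.

Let $\mathcal G_j$ add $j$ further patients from each list. The extra patients are independent of $(\mathcal G_0,\mathcal M)$ given $(b,\Theta)$. Therefore

$$I(\mathcal M;\mathcal G_{\lfloor\gamma N\rfloor}\mid\mathcal G_0)\le I(b;\mathcal G_{\lfloor\gamma N\rfloor}\mid\Theta,S)+I(\Theta;\mathcal M\mid\mathcal G_0,b)\le C\log N+ChN .$$

By the chain rule, some deterministic $j<\lfloor\gamma N\rfloor$ satisfies $I(\mathcal M;\mathcal G_{j+1}\mid\mathcal G_j)\le C'h+o(1)$. Put

$$\check\Theta=\mathbb E[\Theta\mid\mathcal G_j],\qquad\tilde\Theta=\mathbb E[\Theta\mid\mathcal G_j,\mathcal M].$$

For the next patient in cell $c$, the predictive means with and without $\mathcal M$ differ by

$$D_c=b_c-\mathbb E[b_c\mid\mathcal G_j]+\zeta^\top(\tilde\Theta-\check\Theta)^c .$$

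The Cauchy–Schwarz argument in Lemma EC.4 shows that any two laws satisfy

$$|\mathbb E_PY-\mathbb E_{P'}Y|^2\le2\,\mathrm{KL}(P\|P')\,(\mathbb E_PY^2+\mathbb E_{P'}Y^2).$$

It follows that $\mathbb E|D_c|\le C'\sqrt h+o(1)$. Since $\mathbb ED_c^4\le C$, Hölder's inequality gives

$$\mathbb E|(\tilde\Theta-\check\Theta)^c|^2\le\mathbb ED_c^2\le(\mathbb E|D_c|)^{2/3}(\mathbb ED_c^4)^{1/3}\le C'h^{1/3}+o(1).$$

*The value.* The manager can use the strategy that is optimal for $([\hat b],\check\Theta)$, and the Bayes strategy is no worse. At cost $o(1)$, replace $[\hat b]$ by $[b]$ throughout. The strategy and the event $E_\alpha=\{\alpha([b])=\alpha\}$ are then determined by $(\mathcal G_j,\mathcal M)$. So $E_\alpha$ contributes at least

$$\mathbb E[\mathbf 1_{E_\alpha}G(b,\tilde\Theta)]-C'h^{1/6}-o(1).$$

By Jensen's inequality given $(\mathcal G_0,\mathcal M)$, and by the choice of $u$,

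$$\mathbb E[\mathbf 1_{E_\alpha}G(b,\tilde\Theta)]\ge\mathbb E[\mathbf 1_{E_\alpha}G(b,\hat\Theta_u)]\ge\mathbb E[\mathbf 1_{E_\alpha}g(b,Q_N(k,2hI))]-o(1).$$

Sum over $\alpha$. Maximizing at $[b]$ in place of $b$ costs at most $Ch$. $\square$

**Proof of Theorem 1.** Take $\tau'=\tau+\epsilon/2$ and the set $\mathcal A'$ of Proposition EC.1. Apply Proposition EC.2 with budget $\tau+\epsilon$. The limit superior in the theorem is at most $C'h^{1/6}$. Let $h\to0$. $\square$

## EC.3. Proof of Theorem 2

### EC.3.1. Information in a reference experiment

Let $I_c(k,R)=N[i_N(k+e_c,R)-i_N(k,R)]$ be the information in one more patient of cell $c$. It equals the conditional entropy of that patient's outcome minus the entropy of the noise. It is therefore nonincreasing in $k$.

**Lemma EC.6.** *We have $I_c(k,R)\le\frac12\log(1+\mathcal E_{N,cc}(k,R)/\varsigma^2)$. The difference between the two sides tends to zero along any sequence with $\operatorname{err}(k,R)\to0$.*

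*Proof.* The centered new outcome is $Y=\zeta^\top U^c+\varsigma Z$. Its variance is $\mathcal E_{N,cc}+\varsigma^2$. The normal law maximizes entropy for a given variance, which proves the inequality.

For the second claim, pass to a subsequence on which $\mathcal E_{N,cc}\to\bar e$. Let $U,U',U''$ be conditionally independent copies of the error given the data. In probability:

- their $c$th columns have squared lengths tending to $\bar e$;
- the inner products of these columns tend to zero, since their conditional second moments are at most $|\Sigma|^2$;
- the sums of fourth powers of their entries tend to zero, by (EC.1).

By Lyapunov's central limit theorem, $(\zeta^\top U^c,\zeta^\top U'^c,\zeta^\top U''^c)$ converges in law to $\mathcal N(0,\bar eI_3)$.

Let $\phi$ be the noise density and $\bar p$ the $\mathcal N(0,\bar e+\varsigma^2)$ density. Let $p$ be the density of $Y$ given the data and $\zeta$. Then

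$$\mathbb E\big(p(Y)-\bar p(Y)\big)^2=\mathbb E\Big[\big(\phi(Y-\zeta^\top U'^c)-\bar p(Y)\big)\big(\phi(Y-\zeta^\top U''^c)-\bar p(Y)\big)\Big].$$

The integrand is bounded and continuous, and it has mean zero under the limiting law. So this expectation tends to zero.

Thus $-\log p(Y)$ converges in law to $-\log\bar p(\bar Y)$, where $\bar Y\sim\bar p$. It is bounded below, because $p\le\phi(0)$. By Fatou's lemma, the limit inferior of the conditional entropy is at least the entropy of $\bar p$. $\square$

For $t,r>0$, define

$$\ell(t,r)=\tfrac12\big[\varsigma^2r-t-t\log(\varsigma^2r/t)\big]\ge0 .$$

**Proposition EC.3.** *For fixed $\alpha\in(0,\infty)^J$ and $R_0\succeq0$,*

$$i_N(\lceil\alpha N\rceil,R_0)=\min_{r>0}\Big\{i_N(0,R_0+\operatorname{diag}r)+\sum_c\ell(\alpha_c,r_c)\Big\}+o(1).$$

*Proof.* Put $\bar k=\lceil\alpha N\rceil$ and fix $\eta\in(0,1)$. For $0\le k\le\bar k$, let $t_c=\eta+(\bar k_c-k_c)/N$ and

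$$\Psi(k)=\min_{r>0}\Big\{i_N(k,R_0+\operatorname{diag}r)+\sum_c\ell(t_c,r_c)\Big\}.$$

We show that $\Psi$ is nearly constant in $k$.

*Properties of a minimizer.* Let $r^k$ attain the minimum, and put $R^k=R_0+\operatorname{diag}r^k$. The first-order condition is $r^k_c=t_c/(\varsigma^2+\mathcal E_{N,cc}(k,R^k))$. Hence $R^k$ is bounded, and

$$\partial_t\ell(t_c,r^k_c)=\tfrac12\log\big(1+\mathcal E_{N,cc}(k,R^k)/\varsigma^2\big). \tag{EC.7}$$

For $r\ge r_c^k$ we have $\partial_r^2\ell(t_c,r)=t_c/(2r^2)\le C/\eta$. Minimality therefore gives

$$i_N(k,R^k+2\delta I)-i_N(k,R^k)\ge\delta\operatorname{tr}\mathcal E_N(k,R^k)-C\delta^2/\eta .$$

By concavity, the left side is at most $\delta\operatorname{tr}\mathcal E_N(k,R^k)-\frac\delta2\,\omega_\delta(k,R^k)$. So $\omega_\delta(k,R^k)\le C\delta/\eta$ for every $\delta$. Lemma EC.3 now gives $\max_k\operatorname{err}(k,R^k)\to0$. By Lemma EC.6 and (EC.7), uniformly in $k$,

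$$I_c(k,R^k)=\partial_t\ell(t_c,r_c^k)+o(1). \tag{EC.8}$$

*One step.* Let $k'=k+e_c\le\bar k$, so that $t'_c=t_c-1/N$. Note that $\partial_t^2\ell\le1/(2\eta)$ for $t\ge\eta$. Using $r^k$ in the definition of $\Psi(k')$ gives

$$N[\Psi(k')-\Psi(k)]\le I_c(k,R^k)-\partial_t\ell(t_c,r_c^k)+o(1)=o(1).$$

Using $r^{k'}$ in the definition of $\Psi(k)$, together with $I_c(k,\cdot)\ge I_c(k',\cdot)$, gives

$$N[\Psi(k)-\Psi(k')]\le-I_c(k',R^{k'})+\partial_t\ell(t'_c,r_c^{k'})+o(1)=o(1).$$

At most $CN$ steps lead from $0$ to $\bar k$. Hence $\Psi(\bar k)-\Psi(0)\to0$.

*Endpoints.* At $k=\bar k$ every $t_c$ equals $\eta$. Since $\ell\ge0$, with equality at $r_c=\eta/\varsigma^2$,

$$0\le\Psi(\bar k)-i_N(\bar k,R_0)\le C\eta .$$

At $k=0$, the minimizers lie in a fixed compact subset of $(0,\infty)^J$, as do those in the statement. So $\Psi(0)$ is within $C\eta+o(1)$ of the stated minimum. Let $\eta\to0$. $\square$

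### EC.3.2. From information to trial value

Now impose Assumption 3. By dominated convergence, $i_N(0,R)\to\psi(R)$ for positive definite $R$. The convergence is locally uniform, because these functions have a common Lipschitz constant. Also $\nabla\psi=\mathcal E/2$.

**Lemma EC.7.** *Suppose $\alpha<\alpha'$ in every coordinate. If $r$ minimizes $P_\alpha$ and $r'$ minimizes $P_{\alpha'}$, then $r\le r'$.*

*Proof.* Each partial derivative of $\psi(\operatorname{diag}r)$ is nonincreasing in every coordinate, so $P_\alpha$ is submodular. Since $P_\alpha(r\wedge r')\ge P_\alpha(r)$, we get $P_\alpha(r\vee r')\le P_\alpha(r')$. Now

$$P_{\alpha'}(x)=P_\alpha(x)-\tfrac12\sum_c(\alpha'_c-\alpha_c)\log x_c .$$

Unless $r\vee r'=r'$, this gives $P_{\alpha'}(r\vee r')<P_{\alpha'}(r')$, a contradiction. $\square$

**Proof of Theorem 2.** Scaling an allocation up and applying Lemma EC.7 shows that $\bar V$ is nondecreasing.

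Fix $\alpha^-<\alpha<\alpha^+$, a unit vector $x\in\mathbb R^J$ and $k=\lceil\alpha N\rceil$. For $u$ near zero, the function $f_N(u)=i_N(k,2hI+uxx^\top)$ is concave, with $f_N'(0)=\frac12x^\top\mathcal E_N(k,2hI)x$. By Proposition EC.3, it converges to

$$f(u)=\min_{r>0}\Big\{\psi(2hI+uxx^\top+\operatorname{diag}r)+\sum_c\ell(\alpha_c,r_c)\Big\}.$$

By concavity, all limit points of $f_N'(0)$ lie between the one-sided derivatives of $f$ at zero. By the envelope theorem, those derivatives are the least and greatest values of $\frac12x^\top\mathcal E(2hI+\operatorname{diag}r)x$ over the minimizers $r$ at $u=0$.

These minimizers lie in a compact subset of $(0,\infty)^J$ that does not depend on $h$. On that set, as $h\to0$, the objective converges uniformly to $P_\alpha$ plus a constant. So the minimizers accumulate only at minimizers of $P_\alpha$. By Lemma EC.7, those lie between $r(\alpha^-)$ and $r(\alpha^+)$.

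Apply this to a finite net of vectors $x$. For every $\eta>0$, all sufficiently small $h$, and then all large $N$,

$$Q(\alpha^-)-\eta I\preceq Q_N(\lceil\alpha N\rceil,2hI)\preceq Q(\alpha^+)+\eta I . \tag{EC.9}$$

*Upper bound.* Take $\tau<\tau'<\tau''$. Apply Proposition EC.1, and (EC.9) with $\alpha^+=(\tau''/\tau')\alpha$. This gives $\limsup V_N^*(\lfloor\tau N\rfloor)\le\bar V(\tau'')$.

*Lower bound.* Take $\tau''<\tau'<\tau$. The set $\{Q(\alpha):\alpha\in\mathcal A(\tau'')\}$ is bounded, so finitely many allocations approximate the supremum in (3), uniformly in $b$. Scale them by $\tau'/\tau''$, and apply Proposition EC.2 and (EC.9). Letting $h\to0$ and refining the approximation gives $\liminf V_N^{\rm two}(\lfloor\tau N\rfloor)\ge\bar V(\tau'')$.

Since $V_N^{\rm two}\le V_N^*$, letting $\tau''\to\tau$ from each side proves the theorem at continuity points. $\square$

## EC.4. Proofs of Results in Section 5

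**Proof of Theorem 3.** We have $\sum_la_l=\mathbb E|\beta|^2$ and $\sum_la_l^2\le\sum_l\mathbb E|\mu_l|^4=\mathbb E|\beta|^4/s$. So Assumption 2 holds. Since $A=I$, the rows are estimated separately.

Covariates with a label $\xi\in\mathcal K$ contribute $q_\xi\Lambda_\xi(I+(N/s)R\Lambda_\xi)^{-1}$ to $\mathcal E_N(R)$. This is the stated term on scale (i), and it tends to zero on scale (ii).

For the other covariates, assume $q'=\mathbb P(\xi\notin\mathcal K)>0$, since otherwise there is nothing to prove. Consider scale (ii) and put $L=\log(m/s)$. A covariate with no revealed label is active with probability $\pi\sim q's/m$, so $\log(1/\pi)=L+O(1)$.

Its direct observation is $y=x+Z$. Here $x=(NR/s)^{1/2}\beta$ if it is active, and $x=0$ otherwise. Let $\mathbb E'$ and $\mathbb P'$ refer to the law of $\beta$ given $\xi\notin\mathcal K$, and put $\chi=\beta^\top R\beta$. We claim that

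$$\frac{I(x;y)}{\pi L}\to\mathbb E'\min(\chi,1). \tag{EC.10}$$

For the upper bound, write $x=x_1+x_2$, where $x_1$ is the part with $\chi\le1$ and $x_2$ is the part with $\chi>1$. The Gaussian information bound gives

$$I(x_1;y\mid x_2)\le\tfrac12\mathbb E|x_1|^2=(1+o(1))\,\pi L\,\mathbb E'[\chi;\chi\le1].$$

The indicator of $x_2\ne0$ has entropy at most $\pi\mathbb P'(\chi>1)(L+O(1))$. Given $x_2\ne0$, the observation carries $O(\log L)$ nats. Hence

$$I(x_2;y)\le\pi L\,\mathbb P'(\chi>1)+o(\pi L).$$

Adding the two bounds gives the upper bound in (EC.10).

For the lower bound, the density of $y$ is at most $C\max(e^{-|y|^2/2},\pi)$. Write $I(x;y)$ as the mean divergence of $\mathcal N(x,I)$ from the law of $y$, and keep only the active case. This gives

$$I(x;y)\ge\pi\Big(\mathbb E'\min\big\{|x+Z|^2/2,\ \log(1/\pi)\big\}-C\Big).$$

Dividing by $\pi L$ and using dominated convergence completes the proof of (EC.10).

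Summing over covariates, the unlabeled part of $i_N(0,R)$ tends to

$$\tfrac12\,\mathbb E\big[\min(\beta^\top R\beta,1);\ \xi\notin\mathcal K\big].$$

This limit is continuously differentiable, because $\mathbb P(\beta^\top R\beta=1)=0$. The approximating functions are concave along positive semidefinite directions, so their derivatives converge in those directions. This proves (ii).

On scale (i), for any fixed $\delta>0$, the observation is eventually less informative than one of precision $\delta I$ on scale (ii). Thus every limit point of the unlabeled part of $\mathcal E_N(R)$ lies between $\mathbb E[\beta\beta^\top;\xi\notin\mathcal K,\ \delta|\beta|^2<1]$ and $\sum_{\xi\notin\mathcal K}q_\xi\Lambda_\xi$. Letting $\delta\to0$ proves (i). $\square$

**Proof of Corollary 1.** Adding a centered normal vector whose entries do not depend on $w$ leaves each expected maximum in $g$ unchanged. So the contributions of purely prognostic labels to $Q$ do not affect $g$.

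By (2), $\alpha_c/(\sigma^2+K)\le r_c(\alpha)\le\alpha_c/\sigma^2$. Use scale (i) in case (a) and scale (ii) in case (b). In both cases, Theorem 3 gives $\bar V(\tau)\to\bar V_0$ as $\tau\to0$, and $\bar V(\tau)\to\bar V_\infty$ as $\tau\to\infty$. The second limit already holds with equal allocation.

The optimal value is nondecreasing in $T$. By Theorem 2, all limit points of $T(x)/N$ lie between $\inf\{\tau:\bar V(\tau)\ge x\}$ and $\inf\{\tau:\bar V(\tau)>x\}$. These numbers are positive and finite, and they agree for all but countably many $x$. This proves the limits in (a) and (b).

For the comparison in (a), use primes for the model in which only predictive labels are known. Let $\alpha\in\mathcal A(\tau)$, and let $r=r(\alpha)$ in the model with all labels known. Define

$$\alpha'_c=r_c\big(\sigma^2+\mathcal E'_{cc}(\operatorname{diag}r)\big).$$

Since $\mathcal E'_{cc}\le\mathcal E_{cc}+\sigma_0^2$, equation (2) gives $\alpha'\le(1+\sigma_0^2/\sigma^2)\alpha$.

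By construction, $r$ is a stationary point of $P'_{\alpha'}$. Each $\det(I+\Lambda_\xi\operatorname{diag}r)$ is a polynomial in $r$ with nonnegative coefficients, so its logarithm is convex in $\log r$. Thus $P'_{\alpha'}$ is strictly convex in $\log r$, and $r$ is its minimizer.

For any $\lambda>1+\sigma_0^2/\sigma^2$, Lemma EC.7 gives $r'(\lambda\alpha)\ge r$. The predictive labels contribute the same function of $r$ to $Q$ in both models. Hence $\bar V'(\lambda\tau)\ge\bar V(\tau)$, which proves the comparison.

For (c), apply Proposition EC.2 to the single equal allocation. The resulting design is equal randomization throughout. By (EC.9) on scale (i), and monotonicity in $T$, its value has limit inferior at least $\bar V_\infty$ when $T/s\to\infty$. No value exceeds $\mathbb EG(b,\Theta)$, which tends to $\bar V_\infty$ by (EC.1) and (EC.2).

If no predictive label is known, then on scale (ii) we eventually have $T\le\lfloor\tau N\rfloor$ for every $\tau>0$. Apply Theorem 2 and let $\tau\to0$ through continuity points. $\square$
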